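# On the Number of Auxiliary Variables Needed to Make a Generalized Semi-Infinite Min-Max Problem Ordinary

Claude

*Autonomous unpublished manuscript*

## Abstract

Polak and Royset convert a generalized semi-infinite min-max problem into an ordinary one by appending multipliers and a penalty parameter to the $n$ design variables. This requires the inner problem to be stable of degree 2. We determine how many auxiliary variables are needed, in the worst case, when that hypothesis is dropped and any smooth reformulation is allowed. We assume continuously differentiable data, a compact inner domain with nonempty feasible sets, and the Mangasarian-Fromovitz constraint qualification at the inner maximizers. The design ranges over an arbitrary ball.

If the gradients in the new problem are to be Hölder continuous with exponent $\alpha$, the answer is $\lfloor(1+\alpha)n\rfloor+1$. For Lipschitz gradients it is thus $2n+1$. With this many variables, global minimizers, local minimizers and stationary points can all be kept in one-to-one correspondence. With fewer, even the objective function may be impossible to recover, already when only one inner constraint depends on the design. We also show that no finite number of variables that enter convexly, as multipliers do, suffices in general.

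## 1 Introduction

This paper concerns the generalized semi-infinite min-max problem

$$\mathbf P\qquad \min_{x\in X}\psi(x),\tag{1.1}$$

where $X\subset\mathbb R^n$ is an open ball about the origin, of arbitrary radius $R$, and

$$\psi(x)\triangleq\max_{y\in Z(x)}\phi(x,y),\tag{1.2a}$$

$$Z(x)\triangleq\{y\in Y\mid f(x,y)\le0\},\qquad Y\triangleq\{y\in\mathbb R^m\mid g(y)\le0\}.\tag{1.2b}$$

Here $f$ and $g$ take values in $\mathbb R^{r_1}$ and $\mathbb R^{r_2}$. Components of vectors carry superscripts, and $t_+\triangleq\max\{t,0\}$. A min-max problem is *ordinary* if the set over which one maximizes does not depend on the minimization variables.

Polak and Royset [14] remove the constraints $f(x,y)\le0$ by means of Rockafellar's augmented Lagrangian [15], which can be written as

$$\phi(x,y)+\max_{u\ge f(x,y)}\{-\eta^Tu-\tfrac12e^{\pi}\|u\|^2\}.\tag{1.3}$$

They maximize (1.3) over $Y$ and minimize over $(x,\eta,\pi)$. This gives an ordinary problem with $r_1+1$ auxiliary variables. It recovers $\psi(x)$, with the minimum over $(\eta,\pi)$ attained, precisely when the inner problem is *stable of degree 2*. That is, the optimal value under the constraints $f(x,y)\le u$ must have a local $C^2$ majorant that touches it at $u=0$.

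This condition can fail at the solution of a very regular problem. Let $\phi(x,y)=xy+(y^2-1)(3+y)$, $f(x,y)=y^2-1-x^2$ and $Y=[-2,2]$, with $x$ and $y$ scalar. The solution is $x=0$. There the inner maximizers $\pm1$ have multipliers $4$ and $2$, so the optimal value has a convex kink at $u=0$.

Other reductions also need special structure. Weber [21] obtains an ordinary problem under the linear independence constraint qualification. For concave inner problems one can use optimality conditions or duality [6, 11, 20], and polyhedral sets $Z(x)$ are treated in [10]. The exact penalty approach in [17] needs only calmness, but it produces a min-max-min problem. None of these works asks how small an ordinary reformulation can be.

We ask what replaces the number $r_1+1$ when stability of degree 2 is dropped. Under Assumption 2.1 below, and with no restriction on the form of the new functions or on their compact index set, we prove the following.

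* For each $\alpha\in[0,1]$ there is an ordinary reformulation of class $C^{1,\alpha}$ with $\lfloor(1+\alpha)n\rfloor+1$ auxiliary variables, where $C^{1,0}$ means $C^1$. It preserves global minimizers, local minimizers and stationary points, in both directions.
* In the worst case this number cannot be lowered, even if $r_1=1$, the data have any prescribed finite order of smoothness, and only the values of $\psi$ are to be recovered.
* For some problems no reformulation is convex in the auxiliary variables, however many are used. For one problem with a linear inner program, every such reformulation with locally bounded auxiliary variables has a false local minimizer.

For comparison, [14] transfers local minimizers back to $\mathbf P$ only from neighborhoods that are unrestricted in $(\eta,\pi)$. It transfers the optimality condition of [18] forward only under uniqueness and second-order hypotheses.

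Our construction uses a smooth map whose derivative vanishes on a fractal set on which the map is not constant. Such maps go back to Whitney [22]; see also Kaufman [12] and the snowflake embeddings of Assouad [1]. To reach the optimal dimension we fold thin boxes into thick ones, a device familiar from expanding embeddings of rectangles [8]. Degenerate parametrizations tend to create stationary points [13], and much of the work goes into preventing this. The borderline case of the lower bound uses a density argument of the kind used by Bates [2] for Sard's theorem. In bilevel programming, it is known that smooth data can give wild value functions [3], and that treating multipliers as variables can create local minimizers [5].

Section 2 constructs the change of variables. Section 3 defines the ordinary problem and proves its equivalence with $\mathbf P$. Section 4 contains the lower bounds and two examples.

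## 2 Assumptions and a Change of Variables

Let $\hat Y(x)$ be the set of maximizers in (1.2a).

**Assumption 2.1.** We assume that

(i) $\phi$, $f$ and $g$ are continuously differentiable,

(ii) $Y$ is compact and no set $Z(x)$, $x\in\mathbb R^n$, is empty, and

(iii) for every $x\in\mathbb R^n$ and $y\in\hat Y(x)$, some vector has a negative inner product with the $y$-gradients of all active components of $f$ and $g$ (the Mangasarian-Fromovitz constraint qualification). □

For $y\in Z(x)$, let $\Lambda(x,y)$ be the set of pairs $(\eta,\lambda)\ge0$ such that

$$\nabla_y\phi(x,y)-f_y(x,y)^T\eta-g_y(y)^T\lambda=0,\qquad \eta^Tf(x,y)+\lambda^Tg(y)=0,\tag{2.1a}$$

and let

$$\Xi(x)\triangleq\{\nabla_x\phi(x,y)-f_x(x,y)^T\eta\mid y\in\hat Y(x),\ (\eta,\lambda)\in\Lambda(x,y)\}.\tag{2.1b}$$

We call $x$ *stationary* for $\mathbf P$ if $0\in\operatorname{conv}\Xi(x)$. This is the condition of Rückmann and Shapiro [18], which appears as (3.5a) in [14]. We write $\partial$ for the Clarke subdifferential [4].

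**Theorem 2.2.** *([7]) Suppose that Assumption 2.1 holds. Then $\psi$ is locally Lipschitz continuous and $\partial\psi(x)\subset\operatorname{conv}\Xi(x)$ for all $x$. The sets $\Lambda(x,y)$, $y\in\hat Y(x)$, are nonempty, and they are uniformly bounded for $x$ in a bounded set.* □

**Definition 2.3.** Let $W\subset\mathbb R^k$ be open and convex, let $\Omega$ be a compact metric space, and write $\bar x=(x,z)$. Let $\bar\phi:X\times W\times\Omega\to\mathbb R$ and its gradient $\nabla\bar\phi$ with respect to $\bar x$ be continuous. The problem

$$\bar{\mathbf P}\qquad\min_{\bar x\in X\times W}\bar\psi(\bar x),\qquad\bar\psi(\bar x)\triangleq\max_{\omega\in\Omega}\bar\phi(\bar x,\omega),\tag{2.2a}$$

is an *exact reformulation* of $\mathbf P$ with $k$ auxiliary variables if

$$\psi(x)=\min_{z\in W}\bar\psi(x,z)\qquad\text{for all }x\in X,\tag{2.2b}$$

with the minimum attained. Every such reformulation is said to be of class $C^{1,0}$. It is of class $C^{1,\alpha}$, $0<\alpha\le1$, if $\nabla\bar\phi(\cdot,\omega)$ is $\alpha$-Hölder continuous on compact sets, uniformly in $\omega$.

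It is *faithful* if there is a continuous choice $\zeta(x)$ of minimizers in (2.2b) such that $x\mapsto(x,\zeta(x))$ maps the global minimizers, the local minimizers and the stationary points of $\mathbf P$ onto those of $\bar{\mathbf P}$. □

Here $\bar x$ is stationary if $0\in\partial\bar\psi(\bar x)$. Call $\omega$ *active* if it attains the maximum in (2.2a). By Danskin's theorem ([16], Theorem 10.31),

$$\partial\bar\psi(\bar x)=\operatorname{conv}\{\nabla\bar\phi(\bar x,\omega)\mid\omega\text{ active}\},\tag{2.2c}$$

and the directional derivative of $\bar\psi$ is the support function of this set.

For the rest of this section, fix $\alpha\in(0,1]$ and put

$$d\triangleq\lfloor\alpha n\rfloor+1,\qquad k\triangleq n+d,\qquad\beta\triangleq\alpha/(1+\alpha)\le\tfrac12.\tag{2.3}$$

Since $d>\alpha n$, we have $d>\beta k$. We write points of $\mathbb R^k$ as $u=(p,w)\in\mathbb R^n\times\mathbb R^d$, and set $\Sigma(t)\triangleq\{(p,w)\mid\|w\|_\infty\le t\}$. The letter $C$ denotes constants that may change from line to line.

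**Lemma 2.4.** *There exist $M\ge16$ and a $C^\infty$ vector field $V(s,u)$, $s\in[0,1]$, periodic in $p$ and zero outside $\Sigma(1)$, whose time-one map $\Gamma$ satisfies*

$$M^\beta\|v\|\le\|D\Gamma^{-1}(u)v\|\le\tfrac12M\|v\|\qquad\text{for all }u\in\Sigma(1/M),\ v\in\mathbb R^k.\tag{2.4}$$

**Proof.** We first fold a strip in the plane. Take a periodic curve made of equally spaced vertical segments of equal length, joined alternately at the top and the bottom by copies of a fixed smooth convex U-turn. Choose the spacing and the turn so large that the curvature is at most $1/2$, the normal segments of half-length $1$ are disjoint, and the horizontal period is an integer $T$. These choices do not depend on the length of the vertical segments.

For a large integer $N$, adjust that length so that one period has arclength $NT$. Center the curve on the horizontal axis, and let $\gamma(t)$ be its unit-speed parametrization from left to right. With $\nu(t)$ the positively oriented unit normal, the map

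$$\theta(t,w)\triangleq\gamma(t)+w\nu(t),\qquad|w|\le1,\tag{2.5}$$

takes values in $\mathbb R\times[-NT,NT]$. The singular values of its derivative lie in $[1/2,2]$.

The curves $\gamma_s(t)\triangleq s\gamma(t)+(1-s)(t/N,0)$, $s\in[0,1]$, are embedded, since for $s<1$ the first coordinate has a positive derivative. Let $\nu_s$ be their normals. For small $\epsilon$, all the maps $\gamma_s(t)+\epsilon w\nu_s(t)$ embed $(\mathbb R/NT\mathbb Z)\times[-1,1]$ in $(\mathbb R/T\mathbb Z)\times\mathbb R$. Together with rescalings of $w$, they connect $(t/N,w)$ to $\theta$. The isotopy extension theorem ([9], Theorem 8.1.3) extends a smooth isotopy of a compact submanifold to the ambient manifold. It yields a smooth family of diffeomorphisms $\theta_s$ of the plane with $\theta_0(t,w)=(t/N,w)$, with $\theta_1=\theta$ for $|w|\le1$, and with $\theta_s(t+NT,w)=\theta_s(t,w)+(T,0)$.

Let $a_i\triangleq(NT)^{i-1}$, and define a diffeomorphism $\Theta_s$ of $\mathbb R^k$ as follows. First apply $(p,w)\mapsto(N^dp,N^{sd}w)$. Then, for $i=1,\dots,n$ in turn, apply $a_i\theta_s(\cdot/a_i)$ successively to the coordinate pairs $(p^i,w^1),\dots,(p^i,w^d)$. The map $\Theta_0$ is the identity, and every $\Theta_s$ commutes with translations of $p$ by $a_nT\mathbb Z^n$.

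For $s=1$, a point starting in $\Sigma(N^{-d})$ enters round $i$ in $\Sigma(a_i)$ and leaves it in $\Sigma(a_{i+1})$. Thus each of the $nd$ folds acts through (2.5). Hence $\Theta_1$ maps $\Sigma(N^{-d})$ into $\Sigma(a_{n+1})$, and on $\Sigma(N^{-d})$ the singular values of $D\Theta_1$ lie in $[2^{-nd}N^d,2^{nd}N^d]$.

Follow $\Theta_s$ by a fixed diffeomorphism of the $w$-space onto $(-2a_{n+1},2a_{n+1})^d$ that is the identity on $[-a_{n+1},a_{n+1}]^d$. On $\Sigma(N^{-d})$ this changes neither $\Theta_0$ nor $\Theta_1$. Multiply the velocity field of the resulting isotopy by a cutoff in $w$, compactly supported in the open cube and equal to $1$ on all trajectories that start in $\Sigma(N^{-d})$. Reverse time and shrink space by the factor $2a_{n+1}$. This gives $V$, with

$$M\triangleq2a_{n+1}N^d=2T^nN^k.$$

Since $\beta k<d<k$, (2.4) holds for large $N$. □

We now repeat this fold at all scales, but switch it off at scales much smaller than $\|x-p\|^2$. For each $x$, the limit then degenerates at only one point.

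**Theorem 2.5.** *There exist a $C^1$ map $G=(p,w):\mathbb R^n\times\mathbb R^k\to\mathbb R^k$ and a continuous map $\zeta:\mathbb R^n\to\mathbb R^k$ such that, with*

$$h\triangleq x-p(x,z),\qquad\tau\triangleq\big(\|h\|^4+\|w(x,z)\|^2\big)^{1/2},\tag{2.6}$$

*the following hold:*

(a) *$\|G(x,z)-z\|\le C$, and $\tau(x,z)=0$ if and only if $z=\zeta(x)$.*

(b) *Where $\tau>0$, $G$ is $C^\infty$ and $D_zG$ is invertible.*

(c) *$\|DG\|\le C\tau^\beta$ everywhere, and $\|D^2G\|\le C\tau^{2\beta-1}$ where $\tau>0$.*

**Proof.** Let $C_1\triangleq\sup\|V\|$ and $B_0\triangleq(1+2C_1)^2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,B_0]$ and to $0$ on $[2B_0,\infty)$. For $j\ge0$, let $\Gamma_j(x,\cdot)$ be the time-one map of the field

$$M^{-j}\chi(M^j\|x-p\|^2)\,V(s,M^ju).\tag{2.7a}$$

Put $u_0=z$ and $u_{j+1}=\Gamma_j(x,u_j)$, and write $u_j=(p_j,w_j)$. Stage $j$ moves points by at most $C_1M^{-j}$. Hence $u_j$ converges uniformly to a continuous map $G$, with

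$$\|G-u_j\|\le2C_1M^{-j}.\tag{2.7b}$$

By rescaling,

$$\Gamma_j(x,u)=M^{-j}\tilde\Gamma_j(M^{j/2}x,M^ju),\tag{2.7c}$$

where $\tilde\Gamma_j(x,\cdot)$ is the time-one map of $\chi(\|x-M^{-j/2}p\|^2)V(s,u)$. By Gronwall's inequality, the first and second derivatives of $\tilde\Gamma_j$ in $(x,u)$ are bounded uniformly in $j$.

Call stage $j$ *live* at $(x,z)$ if $u_j\in\Sigma(M^{-j})$ and $\|x-p_j\|^2\le2B_0M^{-j}$. A stage that is not live fixes $u_j$, and then no later stage is live. Let $J\le\infty$ be the number of live stages.

If $J=\infty$, then $\tau=0$. If $J<\infty$, then $G=u_J$ near $(x,z)$, because not being live is an open condition. This proves (b). For finite $J$, the definition of a live stage and (2.7b) also give

$$\tau>M^{-J},\qquad\text{and}\qquad\tau\le CM^{-J}\ \text{ if }J\ge1.\tag{2.7d}$$

Suppose that stage $j+1$ is live. Along the trajectory of stage $j$,

$$M^{j/2}\|x-p\|\le\sqrt{2B_0/M}+C_1<\sqrt{B_0}.$$

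Hence $\Gamma_j(x',u)=M^{-j}\Gamma(M^ju)$ for $(x',u)$ near $(x,u_j)$. Moreover $M^ju_{j+1}\in\Sigma(1/M)$, so (2.4) gives $\|D\Gamma(M^ju_j)\|\le M^{-\beta}$. With derivatives taken in $(x,z)$, it follows that

$$\|Du_{j+1}\|\le M^{-\beta}\|Du_j\|,\qquad\|D^2u_{j+1}\|\le M^{-\beta}\|D^2u_j\|+CM^j\|Du_j\|^2.\tag{2.7e}$$

Summing a geometric series, we obtain, for $j<J$,

$$\|Du_j\|\le CM^{-\beta j},\qquad\|D^2u_j\|\le CM^{(1-2\beta)j}.\tag{2.7f}$$

If $1\le J<\infty$ and $j=J-1$, the argument $(M^{j/2}x,M^ju_j)$ in (2.7c) has first derivative $O(M^{(1-\beta)j})$ and second derivative $O(M^{(2-2\beta)j})$. By the chain rule, (2.7f) also holds for $j=J$.

Consequently $\|Du_i-Du_j\|\le CM^{-\beta j}$ everywhere for $i\ge j$, the difference being zero when $J\le j$. Thus $G$ is $C^1$, and $DG=0$ where $J=\infty$. For $1\le J<\infty$, (c) follows from (2.7d) and (2.7f). For $J=0$ it holds because $G=z$ locally and $\tau>1$.

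It remains to find $\zeta$. The map $z\mapsto z-G(x,z)+(x,0)$ is continuous and bounded. By Brouwer's theorem it has a fixed point, at which $\tau=0$. Suppose that $\tau(x,z)=\tau(x',z')=0$. Then all stages are live, and $u_j=M^{-j}\Gamma^{-1}(M^ju_{j+1})$ along both sequences. By (2.4), $\Gamma^{-1}$ has Lipschitz constant $M/2$ on the convex set $\Sigma(1/M)$. Hence (2.7b) gives

$$\|z-z'\|\le(M/2)^j\|u_j-u_j'\|\le(M/2)^j\|x-x'\|+4C_12^{-j}\qquad\text{for all }j.\tag{2.7g}$$

The zero $\zeta(x)$ of $\tau(x,\cdot)$ is therefore unique and continuous in $x$. □

For $a\in\mathbb R^n$, let $\rho_a(\bar x)\triangleq(\|a-p\|^2+\tau^2)^{1/2}$. This is a smoothed distance from $a$ to $p$. It remains smooth in $\bar x$ even where the smoothing parameter $\tau$ vanishes.

**Lemma 2.6.** *The functions $p$, $\tau$ and $\rho_a$ are differentiable in $\bar x$. Their derivatives vanish where $\tau=0$, are jointly continuous in $(\bar x,a)$, and are $\alpha$-Hölder continuous on bounded sets, uniformly in $a$.*

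**Proof.** We work on a bounded convex set, where $\|h\|\le\tau^{1/2}\le C\tau^\beta$. Both $\tau$ and $\rho_a$ have the form $\|Q\|$, with $Q=(\|h\|^2,w)$ or $Q=(a-p,\|h\|^2,w)$. In either case $\|Q\|\ge\tau$, and $Q$ obeys the bounds in Theorem 2.5(c). Hence, if $\varphi$ is $\tau$, $\rho_a$ or a component of $p$, then

$$\|\nabla\varphi\|\le C\tau^\beta,\qquad\|D^2\varphi\|\le C\tau^{2\beta-1}\qquad\text{where }\tau>0.\tag{2.8}$$

Where $\tau=0$ we have $DQ=0$ and $Dp=0$, so $\varphi$ is differentiable with zero gradient. Joint continuity follows.

By (2.8), $\tau^{1-\beta}$ has a Lipschitz constant $C_2>0$. Consider two points at distance $\delta$. If $\tau^{1-\beta}\le2C_2\delta$ at one of them, then both gradients are $O(\delta^{\beta/(1-\beta)})=O(\delta^\alpha)$. Otherwise $\tau^{1-\beta}\ge C_2\delta$ on the segment between them, and the gradients differ by at most $C\delta^{1+(2\beta-1)/(1-\beta)}=C\delta^\alpha$. □

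## 3 Equivalent Problem and Its Stationary Points

Suppose that Assumption 2.1 holds, and retain (2.3). Let $X'$ be the closed ball of radius $R+4$ about the origin. By Theorem 2.2, $\psi$ has a Lipschitz constant $L>0$ on $X'$, and the multipliers at inner maximizers are bounded by some $B$ for $x\in X'$.

The index set is $\Omega\triangleq\Omega_1\times\Omega_2$, where

$$\Omega_1\triangleq\{(a,y)\mid a\in X',\ y\in Z(a)\},\tag{3.1a}$$

$$\Omega_2\triangleq\{(b,y',\eta,\lambda)\mid(b,y')\in\Omega_1,\ (\eta,\lambda)\in\Lambda(b,y'),\ \|(\eta,\lambda)\|\le B\}.\tag{3.1b}$$

These sets are compact and independent of $\bar x$. They are described by finitely many equations and inequalities in the data, without reference to global maximizers. For $\omega\in\Omega$, put

$$\ell\triangleq\phi(a,y)-2L\rho_a(\bar x),\qquad v\triangleq\phi(b,y'),\qquad\xi\triangleq\nabla_x\phi(b,y')-f_x(b,y')^T\eta.\tag{3.2a}$$

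We take $W=\mathbb R^k$ and define

$$\bar\phi(\bar x,\omega)\triangleq\ell-\epsilon(\ell-v)_+^2+\xi^Th-\|b-p\|^2+c\tau.\tag{3.2b}$$

Here $\epsilon>0$ satisfies $2\epsilon(\max_{\Omega_1}\phi-\min_{\Omega_1}\phi)<1$, so that (3.2b) is strictly increasing in $\ell$ over its range. The constant $c$ is chosen below.

The maximum of $\ell$ is a smoothed Pasch-Hausdorff envelope [16], which supplies the value of $\psi$ at $p$. The term $\xi^Th$ supplies the slopes. The two subtracted squares penalize slopes that come from other designs or from nonoptimal Karush-Kuhn-Tucker points.

For fixed $x$, (3.2b) depends on $z$ only through $u=(p,w)$. Write it as $\Phi(u,\omega)$, with $u$ now a free variable. Consider the flow

$$u(t)\triangleq(x-e^{-t}h,\ e^{-2t}w),\qquad t\ge0,\tag{3.3}$$

along which $\dot p=h$, $\dot h=-h$ and $\dot\tau=-2\tau$.

**Lemma 3.1.** *If $c$ is sufficiently large, then $\dot\Phi(u,\omega)\le-2\tau$ for every $x\in X$, every $u\ne(x,0)$, and every $\omega$ that maximizes $\Phi(u,\cdot)$.*

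**Proof.** Put $q\triangleq2L(a-p)/\rho_a$ and $\delta\triangleq(\ell-v)_+$. Then $\|q\|\le2L$, $0\le2\epsilon\delta<1$, and

$$\dot\ell=q^Th+4L\tau^2/\rho_a\le q^Th+4L\tau.$$

Hence

$$\dot\Phi=(1-2\epsilon\delta)\dot\ell-\xi^Th+2(b-p)^Th-2c\tau\le I+(4L-2c)\tau,\tag{3.4a}$$

where

$$I\triangleq(q-\xi)^Th+4\epsilon L\delta\|h\|+2(b-p)^Th.\tag{3.4b}$$

It suffices to show that $I\le C\tau$, with $C$ independent of $c$.

Suppose that $\tau\ge1$. Then $\|h\|$ and $\|h\|^2$ are at most $\tau$. The quantities $q$, $\xi$, $\delta$ and $b-x$ are bounded, and $b-p=b-x+h$. Thus $I\le C\tau$.

Next, suppose that $\tau<1$, so that $\|p\|<R+1$. Since $\Phi$ is strictly increasing in $\ell$, the pair $(a,y)$ maximizes $\ell$. Hence $\phi(a,y)=\psi(a)$, and $a$ maximizes $\psi(a)-2L\rho_a$ over $X'$. Comparison with the point $p$ gives

$$\psi(a)-2L\|a-p\|\ge\psi(p)-2L\tau,$$

and therefore $\|a-p\|\le2\tau$. In particular, $a$ is interior to $X'$. By Fermat's rule and Theorem 2.2,

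$$q\in\partial\psi(a)\subset\operatorname{conv}\Xi(a).\tag{3.4c}$$

Choose $\xi'\in\Xi(a)$ with $q^Th\le\xi'^Th$. This vector comes from an element of $\Omega_2$ whose design component is $a$ and whose objective value is $\psi(a)\ge\ell$. Comparing $\omega$ with that element, we obtain

$$-\epsilon\delta^2+\xi^Th-\|b-p\|^2\ge\xi'^Th-\|a-p\|^2\ge q^Th-4\tau^2.\tag{3.4d}$$

Substitution in (3.4b) yields

$$\begin{aligned}I&\le4\tau^2+\epsilon(4L\delta\|h\|-\delta^2)+\big(2(b-p)^Th-\|b-p\|^2\big)\\&\le4\tau^2+(4\epsilon L^2+1)\|h\|^2\le(5+4\epsilon L^2)\tau.\end{aligned}\tag{3.4e}$$

□

**Theorem 3.2.** *Suppose that Assumption 2.1 holds, and let $c$ be as in Lemma 3.1. Then, for every $x\in X$:*

(a) *$\bar\psi(x,\zeta(x))=\psi(x)$ and $\partial\bar\psi(x,\zeta(x))=\operatorname{conv}\Xi(x)\times\{0\}$.*

(b) *$\bar\psi(x,z)\ge\psi(x)+\tau(x,z)$ for all $z$.*

(c) *If $z\ne\zeta(x)$, then $\bar\psi(x,\cdot)$ has a negative directional derivative at $z$.*

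*Consequently, for every $\alpha\in[0,1]$, $\mathbf P$ has a faithful reformulation of class $C^{1,\alpha}$ with $\lfloor(1+\alpha)n\rfloor+1$ auxiliary variables.*

**Proof.** At $z=\zeta(x)$ we have $p=x$ and $\tau=0$. Hence

$$\ell\le\psi(x)-L\|a-x\|,\qquad\bar\phi=\ell-\epsilon(\ell-v)_+^2-\|b-x\|^2.\tag{3.5}$$

Thus $\bar\phi\le\psi(x)$, with equality exactly when $a=b=x$ and $y,y'\in\hat Y(x)$. At such indices, Lemma 2.6 gives $\nabla\bar\phi=(\xi,0)$, and $\xi$ ranges over all of $\Xi(x)$. Part (a) follows from (2.2c).

The function $t\mapsto\max_\omega\Phi(u(t),\omega)-\tau(t)$ is locally Lipschitz continuous. By Danskin's theorem and Lemma 3.1 it is nonincreasing, and by (a) it tends to $\psi(x)$ as $t\to\infty$. This proves (b).

If $z\ne\zeta(x)$, then $D_zG$ is invertible. By Lemma 3.1, the derivative of $\bar\psi(x,\cdot)$ in the direction $(D_zG)^{-1}(h,-2w)$ is at most $-2\tau<0$. This proves (c).

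By (a) and (b) the reformulation is exact, and by Lemma 2.6 it is of class $C^{1,\alpha}$. By (c), every stationary point of $\bar{\mathbf P}$, and hence every local or global minimizer, has the form $(x,\zeta(x))$. By (a), such a point is stationary if and only if $x$ is stationary for $\mathbf P$.

If $x$ minimizes $\psi$ locally or globally, then (a) and (b) show that $(x,\zeta(x))$ minimizes $\bar\psi$ in the same sense. The converse follows from (a) and the continuity of $\zeta$.

Finally, for $\alpha=0$ we apply the construction with the exponent $1/(n+1)$, for which $d=1$. □

**Remark 3.3.** Smoothness beyond $C^{1,1}$ costs no further variables. Take $\alpha=1$, and restrict $z$ to an open ball $W$ that contains the bounded set $\zeta(X)$. For large $C$, $\bar\psi+C\|\cdot\|^2$ is convex near the closure of $X\times W$. Hence, on $X\times W$, $\bar\psi$ is the maximum of a compact family of quadratic polynomials. □

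## 4 Lower Bounds and Examples

We call a reformulation *Lagrangian* if every function $\bar\phi(x,\cdot,\omega)$ is convex. The reformulation in [14] is Lagrangian in the variables $z=(\eta,e^\pi)$, since (1.3) is a maximum of affine functions of $z$.

We need two inequalities. On a product of compact convex subsets of $X$ and $W$, let $\mu(\cdot)$ be the modulus of continuity of $\nabla\bar\phi$, taken uniformly in $\omega$. Let $\bar x,\bar x'$ lie in this product, put $\Delta\triangleq\|\bar x'-\bar x\|$, and suppose that $(\xi,0)\in\partial\bar\psi(\bar x)$.

By (2.2c), some convex combination $\varphi$ of active functions has $\nabla\varphi(\bar x)=(\xi,0)$. It satisfies $\varphi\le\bar\psi$, with equality at $\bar x$. Hence

$$\bar\psi(\bar x')\ge\bar\psi(\bar x)+\xi^T(x'-x)-\mu(\Delta)\Delta.\tag{4.1a}$$

In the Lagrangian case, convexity gives $\varphi(x,z')\ge\varphi(x,z)$. Applying the mean value theorem only between $(x,z')$ and $(x',z')$, we obtain

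$$\bar\psi(\bar x')\ge\bar\psi(\bar x)+\xi^T(x'-x)-\mu(\Delta)\|x'-x\|.\tag{4.1b}$$

Call $x$ a *$\sigma$-sharp minimizer* if $\psi(x')\ge\psi(x)+\sigma\|x'-x\|$ for all $x'$ near $x$.

**Theorem 4.1.** *Suppose that $\psi$ is continuous and $\sigma>0$. Let $A\subset X$ be a nonempty compact set in which $\sigma$-sharp minimizers are dense, and whose nonempty relatively open subsets all have positive Lebesgue measure. Then every exact reformulation of class $C^{1,\alpha}$, $\alpha\in[0,1]$, has $k>(1+\alpha)n$ auxiliary variables. Moreover, no exact reformulation is Lagrangian.*

**Proof.** Write $W$ as a countable union of compact convex sets. For each of them, the set of $x\in A$ for which it contains a minimizer in (2.2b) is closed. By Baire's theorem, one of them, say $W'$, contains such a minimizer for every $x$ in a nonempty relatively open set $A'\subset A$. Let

$$\mathcal S\triangleq\{\bar x\in A\times W'\mid(\xi,0)\in\partial\bar\psi(\bar x)\text{ whenever }\|\xi\|\le\sigma\}.\tag{4.2a}$$

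This set is compact, since $\partial\bar\psi$ has a closed graph.

Let $x\in A'$ be a $\sigma$-sharp minimizer, and let $z\in W'$ attain (2.2b). For $\|\xi\|\le\sigma$, the point $(x,z)$ locally minimizes $\bar\psi(x',z')-\xi^Tx'$. Hence $(x,z)\in\mathcal S$. By density and compactness, the projection of $\mathcal S$ on $\mathbb R^n$ contains $A'$, and so has positive measure.

Cover $\mathcal S$ by finitely many compact subsets so small that $\mu(\Delta)\le\sigma/2$ for any two points of the same subset. One of these subsets, $\mathcal S'$, has a projection of positive measure.

Take $\bar x,\bar x'\in\mathcal S'$. Apply (4.1a) at both points, with $\xi$ of length $\sigma$ directed toward the other design, and add. This gives

$$\sigma\|x-x'\|\le\mu(\Delta)\Delta.\tag{4.2b}$$

In the Lagrangian case, (4.1b) gives instead $\sigma\|x-x'\|\le\mu(\Delta)\|x-x'\|$. Then $\mathcal S'$ projects to a single point, which is impossible. This proves the last assertion.

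In general, (4.2b) implies $\|x-x'\|\le\Delta/2$, and hence $\Delta\le2\|z-z'\|$. Thus $\mathcal S'$ is the graph of a map $x=P(z)$ on a compact set $E\subset\mathbb R^k$, and

$$\|P(z)-P(z')\|\le C\mu(2\|z-z'\|)\,\|z-z'\|\le C\|z-z'\|^{1+\alpha}.\tag{4.2c}$$

Suppose that $k\le s\triangleq(1+\alpha)n$. We obtain a contradiction by showing that $P(E)$ is a null set. Let $\mathcal H^s$ denote unnormalized Hausdorff measure. If $\|P(z)-P(z')\|\le\epsilon\|z-z'\|^{1+\alpha}$ for all sufficiently close pairs in a set $E'\subset E$, then the definition of this measure gives

$$\mathcal H^n(P(E'))\le\epsilon^n\mathcal H^s(E').\tag{4.2d}$$

If $k<s$, then $\mathcal H^s(E)=0$, and we are done. If $k=s$, then $\mathcal H^s(E)<\infty$. For $\alpha=0$, the first inequality in (4.2c) allows any $\epsilon>0$ in (4.2d), and we are again done.

There remains the case $k=s$, $\alpha>0$. Let $z$ be a Lebesgue density point of $E$, and fix an integer $N$. If $z'\in E$ and $r\triangleq\|z'-z\|$ is small, then every ball of radius $r/N$ centered on the segment $[z,z']$ meets $E$. So $z$ and $z'$ are joined in $E$ by $N$ steps of length at most $3r/N$. By (4.2c),

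$$\|P(z')-P(z)\|\le CN^{-\alpha}r^{1+\alpha}.\tag{4.2e}$$

Given $\epsilon>0$, let $E_i$ consist of those $z\in E$ such that $\|P(z')-P(z)\|\le\epsilon\|z'-z\|^{1+\alpha}$ for all $z'\in E$ with $\|z'-z\|<1/i$. These closed sets increase, and by (4.2e) they cover $E$ up to a null set. By (4.2c) and (4.2d), that null set has a null image. Therefore $\mathcal H^n(P(E))\le\epsilon^n\mathcal H^k(E)$. Since $\epsilon$ is arbitrary, the proof is complete. □

### 4.1 Example 1

**Theorem 4.2.** *For all integers $n,l\ge1$, there is a problem $\mathbf P$ with $r_1=1$, $m=l+4$ and data of class $C^l$ that satisfies Assumption 2.1 and the hypotheses of Theorem 4.1.*

**Proof.** We first construct a Lipschitz function $\vartheta$ of one variable, and then realize $\max_i\vartheta(x^i)$ in the form (1.2a).

Let $K\subset[0,1]$ be the Smith-Volterra-Cantor set. It has positive measure, and the gaps removed at step $i$ have equal length. Let $K_i$ be the set of their midpoints. Then $\operatorname{dist}(t,K_i)\to0$ for every $t\in K$.

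Let $L_j\triangleq2-2^{-j}$. We construct $L_j$-Lipschitz functions $\vartheta_j$, each with a countable family of finite sets called *classes*. A class $S$ of generation $j$ has a value $v_S$ and a radius $r_S>0$ such that

$$\vartheta_j(t)=v_S+L_j|t-a|\qquad\text{for }a\in S,\ |t-a|<r_S.\tag{4.3a}$$

Within one generation, the intervals in (4.3a) will be pairwise disjoint and will contain no class points of earlier generations. We start with $\vartheta_0(t)=|t|$ and the single class $\{0\}$, of radius $1$.

Put $\epsilon_j\triangleq(L_{j+1}-L_j)/12$. For each class $S$ of generation $j$, each $a\in S$, and each $\delta\in\{r_S/4,r_S/4^2,\dots\}$, consider the function

$$t\mapsto v_S+L_j\delta+4\epsilon_j\delta-L_{j+1}\operatorname{dist}(t,\ a+\delta+\epsilon_j\delta K).\tag{4.3b}$$

It exceeds $\vartheta_j$ on $a+\delta+\epsilon_j\delta[0,1]$. Everywhere, it is at most

$$\vartheta_j(t)+6\epsilon_j\delta-(L_{j+1}-L_j)|t-a-\delta|.$$

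Hence it is at most $\vartheta_j$ outside $a+(\delta/2,3\delta/2)$. These last intervals are pairwise disjoint and contain no class point constructed so far.

Let $\vartheta_{j+1}$ be the supremum of $\vartheta_j$ and all the functions (4.3b). Its classes are the sets $S+\delta+\epsilon_j\delta K_i$, $i\ge1$, and the corresponding gaps serve as the intervals in (4.3a). This completes the induction. The functions $\vartheta_j$ increase to a $2$-Lipschitz function $\vartheta$, and the value at a class point never changes after its own generation.

By (4.3a), every point of a product $S^n$ is an $n^{-1/2}$-sharp minimizer of $\max_i\vartheta(x^i)$. All these points lie in $[0,1)^n$. Let $A$ be the closure of the set of those with norm less than $R/2$. If $x\in S^n$ is one of them and $S$ has generation $j$, then $A$ contains

$$x+\delta(1,\dots,1)+\epsilon_j\delta K^n$$

for all sufficiently small $\delta$ used in (4.3b). Thus every nonempty relatively open subset of $A$ has positive measure.

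We now construct the data. Let $E\subset[0,1]^{l+2}$ be the product of $l+2$ copies of the two-branch Cantor set with ratio $2^{-(l+2)/(l+1)}<1/2$. Reading the address of a point as an expansion in base $2^{l+2}$, and rescaling, gives a surjection $F:E\to[-2,2]$ with

$$|F(e)-F(e')|\le C\|e-e'\|^{l+1}.\tag{4.3c}$$

The function $H\triangleq\vartheta\circ F$ satisfies a bound of the same form. By Whitney's extension theorem ([19], Chapter VI, Theorem 4), these bounds imply that $F$ and $H$ extend to $C^{l,1}$ functions on $\mathbb R^{l+2}$ whose derivatives of orders $1,\dots,l$ vanish on $E$. Taylor's formula gives $H-\vartheta\circ F\le C\operatorname{dist}(\cdot,E)^{l+1}$.

The $(l+1)$-st power of the regularized distance to $E$ ([19], Chapter VI, Theorem 2) is a $C^l$ function comparable to $\operatorname{dist}(\cdot,E)^{l+1}$. Subtracting a multiple of it from $H$, we arrange that $H\le\vartheta\circ F$, with equality on $E$. Since $\vartheta$ is $2$-Lipschitz,

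$$\vartheta(t)=\max_{\|e\|^2\le l+3}\{H(e)-2|t-F(e)|\}\qquad\text{for }|t|\le2.\tag{4.3d}$$

Let $\kappa:\mathbb R\to[-2,2]$ be smooth and equal to the identity on $[-1,1]$. Let $t(x,\iota)$ be a smooth function that equals $\kappa(x^i)$ for $\iota\in[2i,2i+1]$, $i=1,\dots,n$. Choose $s_0>2+\max_{\|e\|^2\le l+3}|F(e)|$. For $y=(e,\iota,s)\in\mathbb R^{l+4}$, put

$$\phi(x,y)=H(e)-2\big(t(x,\iota)-F(e)\big)-4s,\qquad f(x,y)=F(e)-t(x,\iota)-s,\tag{4.4a}$$

$$g(y)=\Big(\|e\|^2-l-3,\ \ \prod_{i=1}^n(\iota-2i)(\iota-2i-1),\ \ s(s-s_0)\Big).\tag{4.4b}$$

For admissible $(e,\iota)$, the best feasible value of $s$ is $(F(e)-t)_+<s_0$, and it gives $\phi=H(e)-2|t-F(e)|$. By (4.3d), $\psi(x)=\max_i\vartheta(\kappa(x^i))$.

Parts (i) and (ii) of Assumption 2.1 are clear. For (iii), choose the components in $e$ and $\iota$ to point inward wherever $g^1$ or $g^2$ is active. A sufficiently large positive component in $s$ then handles $f$ and $g^3$. □

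Theorems 3.2, 4.1 and 4.2 answer the question posed in the introduction.

**Corollary 4.3.** *Let $\alpha\in[0,1]$. The least $k$ such that every problem $\mathbf P$ with $n$ design variables satisfying Assumption 2.1 has an exact reformulation of class $C^{1,\alpha}$ with $k$ auxiliary variables is*

$$k=\lfloor(1+\alpha)n\rfloor+1.\tag{4.5}$$

*The answer is unchanged if the reformulation must be faithful. It is also unchanged if only problems with $r_1=1$ and data of class $C^l$, for a fixed finite $l\ge1$, are admitted.* □

### 4.2 Example 2

Lagrangian reformulations can fail to be faithful even for very simple problems. Let $n=2$ and

$$\psi(x)=\min\{2|x^2|-x^1,\ 2|x^1|-x^2\}.\tag{4.6a}$$

For large $s_0$ and $x\in X$, this is the optimal value of the linear program

$$\max\{y^3\mid y^3\le2y^1x^2-x^1,\ \ y^3\le2y^2x^1-x^2,\ \ y\in[-1,1]^2\times[-s_0,s_0]\}.\tag{4.6b}$$

Assumption 2.1 holds after $x$ is replaced in (4.6b) by a bounded smooth map that equals the identity on $X$. By linear programming duality, (1.3) gives an exact reformulation, with the minimum attained for $\pi=0$ and some $\eta$ in the unit simplex. The origin is not a local minimizer of $\psi$.

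**Theorem 4.4.** *Consider any exact Lagrangian reformulation of (4.6a) in which, for $x$ near $0$, minimizers in (2.2b) can be chosen in a fixed compact subset of $W$. Then $\bar{\mathbf P}$ has a local minimizer of the form $(0,z^*)$.*

**Proof.** The set $W_0\triangleq\{z\in W\mid\bar\psi(0,z)=0\}$ of minimizers of $\bar\psi(0,\cdot)$ is convex. For $z\in W_0$ and $h\in\mathbb R^2$, put

$$s(z,h)\triangleq\max\{\xi^Th\mid(\xi,0)\in\partial\bar\psi(0,z)\}.\tag{4.7a}$$

Let $\mathcal M$ be the set of probability measures $\nu$ on $\Omega$ such that $\int\bar\phi(0,z',\omega)\,d\nu\ge0$ for all $z'\in W$. Fix $z\in W_0$. By convexity, $\nu\in\mathcal M$ if and only if $\nu$ is carried by the indices active at $(0,z)$ and $\int\nabla_z\bar\phi(0,z,\omega)\,d\nu=0$. Such measures exist, because $z$ is a minimizer. Hence

$$s(z,h)=\max_{\nu\in\mathcal M}\int\nabla_x\bar\phi(0,z,\omega)^Th\,d\nu.\tag{4.7b}$$

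Since $\mathcal M$ does not depend on $z$, the function $s$ is continuous.

For every $v\in\mathbb R^k$ and small $t>0$, we have $t\psi(h)\le\bar\psi(th,z+tv)$. Therefore

$$\psi(h)\le\max\{\xi^Th+\xi'^Tv\mid(\xi,\xi')\in\partial\bar\psi(0,z)\}.$$

Taking the infimum over $v$ and using the minimax theorem, we obtain

$$s(z,h)\ge\psi(h).\tag{4.7c}$$

The set $\{\psi\le0\}$ is the union of the cones $N_1\triangleq\{2|h^2|\le h^1\}$ and $N_2\triangleq\{2|h^1|\le h^2\}$. Let $e_i\in N_i$ be the coordinate vectors. Minimizers in (2.2b) for $x=te_i$ accumulate, as $t\downarrow0$, at some $z_i\in W_0$. Since $\psi(te_i)=-t$, inequality (4.1b) at $(0,z_i)$ gives $s(z_i,e_i)\le-1$. Thus the closed sets

$$T_i\triangleq\{z\in[z_1,z_2]\mid s(z,h)\le0\text{ for some unit vector }h\in N_i\},\qquad i=1,2,\tag{4.7d}$$

are nonempty.

They are also disjoint. Otherwise, the convex function $s(z,\cdot)$ would be nonpositive on a segment joining unit vectors of $N_1$ and $N_2$. Such a segment contains a point $(t,t)$ with $t>0$. There $\psi=t>0$, contrary to (4.7c).

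Since $[z_1,z_2]$ is connected, it contains a point $z^*\notin T_1\cup T_2$. By (4.7c) and (4.7d), $s(z^*,h)>0$ for all $h\ne0$. Hence $s(z^*,h)\ge\sigma\|h\|$ for some $\sigma>0$. Now (4.1b) gives

$$\bar\psi(x,z)\ge(\sigma-\mu(\Delta))\|x\|\ge0=\bar\psi(0,z^*)$$

for all $(x,z)$ near $(0,z^*)$. □

## 5 Conclusions

Under Assumption 2.1, a generalized semi-infinite min-max problem on a ball can be made ordinary without gaining or losing minimizers or stationary points. In the worst case this takes exactly $n+1$ auxiliary variables if the new functions are to be continuously differentiable, and exactly $2n+1$ if their gradients are to be Lipschitz continuous or smoother. Thus, once stability of degree 2 is dropped, no bound in terms of $r_1$ alone survives. Examples 1 and 2 show that, in general, the auxiliary variables cannot be multipliers.

The result concerns what a reformulation can achieve, and we do not propose (3.2b) as a numerical method. Its index set is larger than $Y$, it requires the bounds $L$ and $B$, and the constants in Lemma 2.4 are very large. Our lower bound covers data of every finite order of smoothness. We have not determined the worst-case number for infinitely differentiable or analytic data satisfying Assumption 2.1.

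## References

[1] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bull. Soc. Math. France*, Vol. 111, pp. 429-448, 1983.

[2] S. M. Bates, "Toward a precise smoothness hypothesis in Sard's theorem," *Proc. Amer. Math. Soc.*, Vol. 117, pp. 279-283, 1993.

[3] J. Bolte, Q.-T. Le, E. Pauwels and S. Vaiter, "Geometric and computational hardness of bilevel programming," arXiv:2407.12372, 2024.

[4] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, NY, 1983.

[5] S. Dempe and J. Dutta, "Is bilevel programming a special case of a mathematical program with complementarity constraints?" *Mathematical Programming*, Vol. 131, pp. 37-48, 2012.

[6] M. Diehl, B. Houska, O. Stein and P. Steuermann, "A lifting method for generalized semi-infinite programs based on lower level Wolfe duality," *Computational Optimization and Applications*, Vol. 54, pp. 189-210, 2013.

[7] J. Gauvin and F. Dubeau, "Differential properties of the marginal function in mathematical programming," *Mathematical Programming Study*, Vol. 19, pp. 101-119, 1982.

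[8] L. Guth, "The width-volume inequality," *Geometric and Functional Analysis*, Vol. 17, pp. 1139-1179, 2007.

[9] M. W. Hirsch, *Differential Topology*, Springer, New York, NY, 1976.

[10] X. Hu, J. Nie and S. Zhong, "A global approach for generalized semi-infinite programs with polyhedral parameter sets," arXiv:2502.01075, 2025.

[11] X. Hu, K.-C. Toh, S. Wang and N. Xiao, "A minimization approach for minimax optimization with coupled constraints," arXiv:2408.17213, 2024.

[12] R. Kaufman, "A singular map of a cube onto a square," *J. Differential Geometry*, Vol. 14, pp. 593-594, 1979.

[13] E. Levin, J. Kileel and N. Boumal, "The effect of smooth parametrizations on nonconvex optimization landscapes," *Mathematical Programming*, Vol. 209, pp. 63-111, 2025.

[14] E. Polak and J. O. Royset, "On the use of augmented Lagrangians in the solution of generalized semi-infinite min-max problems," *Computational Optimization and Applications*, Vol. 31, pp. 173-192, 2005.

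[15] R. T. Rockafellar, "Augmented Lagrange multiplier functions and duality in nonconvex programming," *SIAM J. Control*, Vol. 12, pp. 268-285, 1974.

[16] R. T. Rockafellar and R. J-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[17] J. O. Royset, E. Polak and A. Der Kiureghian, "Adaptive approximations and exact penalization for the solution of generalized semi-infinite min-max problems," *SIAM J. Optimization*, Vol. 14, pp. 1-34, 2003.

[18] J.-J. Rückmann and A. Shapiro, "First-order optimality conditions in generalized semi-infinite programming," *J. Optimization Theory and Applications*, Vol. 101, pp. 677-691, 1999.

[19] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, NJ, 1970.

[20] O. Stein, *Bi-Level Strategies in Semi-Infinite Programming*, Kluwer Academic, Boston, 2003.

[21] G.-W. Weber, "Generalized semi-infinite optimization: on some foundations," *Vychislitel'nye Tekhnologii*, Vol. 4, pp. 41-61, 1999.

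[22] H. Whitney, "A function not constant on a connected set of critical points," *Duke Math. J.*, Vol. 1, pp. 514-517, 1935.
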